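# Simulated annealing is complete for robust local optimization on problems closed under disjoint union

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare local optimization algorithms on problems that have polynomially bounded integer values, are closed under disjoint union, and contain a trivial one-bit instance. Call such a problem *robust* if short paths from random solutions to optimal ones survive when an adversary deletes a small inverse polynomial fraction of the solutions of each value. The expansion conditions of Dimitriou and Impagliazzo for "Go with the winners" imply robustness.

We prove that plain simulated annealing solves every robust problem in polynomial time. Robustness holds exactly when annealing can follow the Gibbs distribution, and a logarithmic inverse temperature concentrates that distribution on the optimum. For robust packing problems that are also closed under fixing an element, the Metropolis process at a fixed temperature mixes rapidly from every start.

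Without assuming robustness, we show that resampling a population cannot improve a constant approximation ratio of annealing on a problem closed under disjoint union. Here the schedule is fixed in advance. On instances of size $s$ it spans at most $s^{1/5}$ in inverse temperature, with at most $\exp(s^{1/5})$ particles and generations.

## 1 Introduction

Randomized search heuristics come in increasing degrees of elaboration. The Metropolis process moves one particle at one temperature. Simulated annealing lowers the temperature, and tempering moves it both ways. "Go with the winners" [AV94] keeps a population and copies its successful members. Each addition is motivated by landscapes on which the simpler methods fail. However, we usually want to solve a *problem*, such as independent set on all graphs of some kind. Do the additions let us solve more problems?

Dimitriou and Impagliazzo [DI96] gave sufficient conditions for "Go with the winners" to succeed: the search graph should split into a tree of polynomially many balanced layers with good expansion. They asked for a minimal set of conditions, and whether such conditions are necessary for other local algorithms. They also proposed comparing their algorithm with annealing and with a combination of the two.

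We address these questions for problems with polynomially bounded integer values that are closed under disjoint union and contain a one-bit instance. Our condition, *robustness*, mentions no algorithm. It asks that short paths to the optimum survive the deletion of a small fraction of each level. It follows from the conditions of [DI96], and from the success of any local algorithm that tolerates such deletions, even one that knows the whole search graph. Over a finite range of temperatures, it also follows from rapid mixing of tempering. We prove three results.

- On every robust problem, annealing with a linear schedule stays in equilibrium and finds an optimum in polynomial time. A converse holds, so robustness characterizes equilibrium annealing (Theorem 1).
- If a robust problem is also a hereditary packing problem, then the Metropolis process mixes rapidly from every start (Theorem 2). Cooling is then unnecessary too.
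- For annealing combined with resampling, no robustness is needed. Within the bounds stated in the abstract, one particle attains any constant approximation ratio that the population attains, up to an arbitrarily small error (Theorem 3 and Corollary 2).

These are worst-case statements about problems. A population can still help on a single instance. Robustness is also a real restriction, since it excludes methods that depend on very atypical solutions.

Most earlier work treats one algorithm at a time. There are sufficient conditions for tempering [WSH09] and for particle methods [MS22, G+26], and there are lower bounds on particular instances [BR04, CMRW23]. Zheng [Zheng03] compares two forms of tempering. Mathews and Schmidler [MS22] raise the question of whether particle methods and tempering are polynomial on the same problems. For annealing, the closest results assume a weak Poincaré inequality [HMRW24] or a bound on the transport cost of the curve of Gibbs distributions [GTC25, H+26]. Our telescoping sum in Section 4 is a dual form of the transport argument. The new step is to derive the required inequality from the success of *any* robust algorithm. We know of no earlier general reduction of population or tempering methods to annealing or to Metropolis.

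## 2 Search graphs and the annealing strategy

A *search graph* $G$ is a finite graph on a set $V$ of solutions, with a nonnegative integer value $f$ to be maximized. Its *size* is the least integer $s\ge2$ such that $|V|\le 2^s$ and all degrees and values are at most $s$. In what follows, $s$ may be any integer upper bound on the size. *Level* $v$ consists of the $n_v$ solutions of value $v$.

For a real inverse temperature $b$, the Gibbs distribution is $\pi_b(x)\propto e^{bf(x)}$. We let $\pi_\infty$ and $\pi_{-\infty}$ be uniform on the best and the worst solutions. We write $\pi g$ for an expectation and $\|\cdot\|$ for total variation distance. Since $0\le f\le s$,

$$\pi_a\le e\,\pi_b\quad\text{whenever } |a-b|\le 1/s. \tag{1}$$

The letter $\Lambda$ denotes an upper bound on $1+e^{|b|}$ over the finite inverse temperatures under discussion.

The *Metropolis process* at $b$ jumps from $x$ to each neighbor $y$ at rate $\min(1,e^{b(f(y)-f(x))})$. Running it for time $t$ takes $st$ proposed moves on average. Let $P_b^t$ be its transition operator. Its Dirichlet form is

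$$\mathcal E_b(g)=\sum_{\text{edges }\{x,y\}}\min(\pi_b(x),\pi_b(y))\,(g(x)-g(y))^2 .$$

Expanding in eigenfunctions and using $\lambda e^{-2\lambda t}\le 1/t$ gives

$$\mathcal E_b(P_b^tg)\le 1/t\quad\text{for all } g:V\to[0,1]. \tag{2}$$

**Simulated annealing from $a$ to $b$**

Let $K=\lceil s(b-a)\rceil$ and $b_k=a+k(b-a)/K$.

- Stage 0: Draw one particle from $\pi_a$.
- Stage $k$, for $k=1,\dots,K$: Run the Metropolis process at $b_k$ for time $t$.

We fix a range $I=[\alpha,\beta]$ with $-\infty\le\alpha<\beta\le\infty$, independent of the instance. The setting of [DI96] is $I=[0,\infty]$: we can draw uniform solutions and want an optimal one. Starting a packing problem from the empty set corresponds to $\alpha=-\infty$. Sampling at a positive temperature corresponds to finite $\beta$.

Section 3 gives our assumptions. Sections 4 and 5 prove the reductions to annealing and to Metropolis. Section 6 shows which algorithms they cover, and Section 7 treats populations that are out of equilibrium.

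## 3 Assumptions

A *problem* $\Pi$ is a family of search graphs. All constants and polynomials below may depend on $\Pi$ and $I$.

A solution of the product $G\times H$ is a pair of solutions. Their values add, and a move changes one of the two. The size of a product is at most the sum of the sizes. We call $\Pi$ *additive* if it satisfies the following.

1. If $G,H\in\Pi$, then $G\times H\in\Pi$.
2. $\Pi$ contains a *switch* $J$, in which half of the solutions have value 0 and the rest have value 1.

Products are the search graphs of disjoint unions of instances. The switch is a single edge for matching or maximum cut, a single vertex for independent set, and a unit clause for satisfiability.

Call $X\subseteq V$ *$q$-sparse* if it contains at most a fraction $1/q$ of every level. Then $\pi_b(X)\le1/q$ for all $b$.

**Definition 1** *$G$ is $q$-robust on $I$ if the following holds. For every $q$-sparse set $X$ and all sets $A,A'$ with $\pi_\alpha(A),\pi_\beta(A')\ge1-1/q$, some path of length at most $q$ goes from $A$ to $A'$ and avoids $X$. A problem is robust on $I$ if this holds for all its instances with $q$ polynomial in the size.*

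Increasing $q$ weakens the condition. Only one path is required. It need not be monotone in value, and nobody has to be able to find it.

We say that annealing *tracks equilibrium* on $I$ if, for all $G\in\Pi$, all reals $a<b$ in $I$ and all $\delta\in(0,1)$, some $t=\mathrm{poly}(s,\Lambda,1/\delta)$ leaves the particle within distance $\delta$ of $\pi_{b_k}$ after every stage $k$.

Finally, $\Pi$ has *mild ends* on $I$ if, at each infinite endpoint $\pm\infty$ of $I$,

$$\|\pi_{\pm b}-\pi_{\pm\infty}\|\le \mathrm{poly}(s)\,e^{-b}\quad\text{for all } b\ge0 .$$

This plays the role of the bound on consecutive level sizes in [DI96]. It is vacuous when $I$ is finite.

## 4 Completeness of simulated annealing

**Theorem 1** *An additive problem is robust on $I$ if and only if it has mild ends and annealing tracks equilibrium on $I$.*

*In particular, suppose it is robust on $[0,\infty]$. Then annealing from a uniform solution to a suitable $b=O(\log(s/\delta))$ takes time $\mathrm{poly}(s,1/\delta)$, and its output is within distance $\delta$ of a uniformly random optimum.*

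To see why products matter, consider independent sets in the complete bipartite graph $K_{m,m+1}$. The search graph has two branches, which meet at the empty set. As $b$ grows from 0, the Gibbs weight of the larger branch rises from about $2/3$ to 1. A population follows this change by reproduction. A single particle cannot follow it, because it almost never reaches the empty set.

Now take many copies. A typical solution has the equilibrium fraction of its copies in the larger branch. To remain typical as its value rises, it must move some copies from one branch to the other. Reproduction cannot do this for it. So a path through typical solutions of the product must transport probability mass inside the original graph.

### 4.1 Analysis

The main lemma says that a function which rarely changes along edges cannot change its mean with the temperature.

**Lemma 1** *Let $\Pi$ be additive and robust on $I$. There is a polynomial $P$ with the following property. Let $G\in\Pi$, let $a<b$ be reals in $I$ with $b-a\le1/s$, let $\gamma\in(0,1)$, and let $g:V\to[0,1]$. If $\mathcal E_c(g)\le1/P(s\Lambda/\gamma)$ for $c=a$ or for $c=b$, then*

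$$|\pi_ag-\pi_bg|\le\gamma .$$

We will apply robustness to the instance

$$H=G^N\times J^M,\qquad M=N^6 .$$

Write $F$ for its value, and put $r=N^4$ and $m_b=Me^b/(1+e^b)$. The switches serve as a heat bath. The next lemma is a finite form of the classical derivation of the Gibbs distribution from such a bath (compare [DF87]).

**Lemma 2** *Let $N\ge32s\Lambda$, and let $v$ be an integer with $|v-m_b|\le r$. If $x$ is uniform on level $v$ of $H$, then the law of its $G^N$ part is pointwise at most $2\pi_b^{\otimes N}$.*

**Proof:** A $G^N$ part of value $j\in[0,Ns]$ has probability proportional to $\binom M{v-j}$. For $v-Ns<u\le v$,

$$\binom M{u-1}\Big/\binom Mu=\frac{u}{M-u+1}.$$

The numerator and denominator on the right are within $r+Ns\le2r$ of $m_b$ and $M-m_b$ respectively. Both $m_b$ and $M-m_b$ are at least $M/\Lambda$, so each relative error is at most $2\Lambda/N^2\le1/2$. The logarithm of the ratio is therefore within $8\Lambda/N^2$ of $b$.

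Multiplying at most $Ns$ ratios, we see that $\binom M{v-j}/\binom Mv$ is within a factor $e^{8s\Lambda/N}$ of $e^{bj}$. After normalization we lose a factor of at most $e^{16s\Lambda/N}<2$. □

**Proof of Lemma 1:** Let $z=s\Lambda/\gamma$ and $N=\lceil Cz^3\rceil$, where $C$ is a large constant. The instance $H$ belongs to $\Pi$ and has size $O(N^6)$. It is therefore $q$-robust with $q=\mathrm{poly}(N)$. Since $N\gamma^2\ge N^{1/3}$, we can choose $C$ so that

$$N\ge32s\Lambda,\qquad e^{-N^2/2}\le\frac1q,\qquad 8e^{-2N\gamma^2/9}\le\frac1{2q}.$$

Choose the polynomial $P$ so that $P(z)\ge108Nq^3/\gamma^2$.

Call an edge of $G$ *steep* if $g$ changes by more than $\gamma/(3q)$ along it. From each steep edge take an endpoint of least $\pi_c$-weight, and let $S$ be the set of these endpoints. Then

$$\pi_c(S)\le 9q^2\mathcal E_c(g)/\gamma^2\le 1/(12Nq).$$

For a solution $x$ of $H$, let $\bar g(x)$ be the average of $g$ over its $N$ coordinates in $G$. Put $x$ in $X$ if any of the following holds.

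1. $m_a-r\le F(x)\le m_b+r$, and one of these $N$ coordinates lies in $S$.
2. $|F(x)-m_a|\le r$ and $|\bar g(x)-\pi_ag|>\gamma/3$.
3. $|F(x)-m_b|\le r$ and $|\bar g(x)-\pi_bg|>\gamma/3$.

We check that $X$ is $q$-sparse. A level affected by rule 1 is within $r$ of $m_d$ for some $d\in[a,b]$. By Lemma 2 and (1), the rule removes a fraction at most $2N\pi_d(S)\le2eN\pi_c(S)\le1/(2q)$ of that level. By Lemma 2 and Hoeffding's inequality, rules 2 and 3 together remove a fraction at most $8e^{-2N\gamma^2/9}\le1/(2q)$ of any level.

Let $A=\{F\le m_a+r\}$ and $A'=\{F\ge m_b-r\}$. Under a Gibbs distribution the switches are independent. Their mean total is at most $m_a$ under $\pi_\alpha$ and at least $m_b$ under $\pi_\beta$. The other coordinates contribute between 0 and $Ns\le r/2$. Hoeffding's inequality gives

$$\pi_\alpha(A),\ \pi_\beta(A')\ \ge\ 1-e^{-N^2/2}\ \ge\ 1-1/q.$$

Hence there is a path $x_0,\dots,x_L$ from $A$ to $A'$ that avoids $X$ and has $L\le q$.

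Let $x_j$ be its first point in $A'$, and let $x_i$ be its last point in $A$ with $i\le j$. A move changes $F$ by at most $s\le r$. Either $j=0$ and $x_j\in A$, or $x_{j-1}\notin A'$. In both cases $|F(x_j)-m_b|\le r$. Similarly, either $i=j$ or $x_{i+1}\notin A$, so $|F(x_i)-m_a|\le r$. The points strictly between them lie in neither $A$ nor $A'$.

Thus all of $x_i,\dots,x_j$ have values in the range of rule 1. None of them has a coordinate in $S$, so this part of the path uses no steep edge. It follows that $|\bar g(x_i)-\bar g(x_j)|\le\gamma/3$. Rules 2 and 3 now give $|\pi_ag-\pi_bg|\le\gamma$. □

The infinite endpoints need a density of states argument, in the spirit of [Sasaki91].

**Lemma 3** *An additive problem that is robust on $I$ has mild ends.*

**Proof:** We treat $\beta=\infty$. The case $\alpha=-\infty$ is the same with the order of values reversed.

Let $h=\max f$ and $H=G\times J^M$, now with $M=Cs$ for a large integer constant $C\ge4$. This instance has size $D=O(M)$ and is $q$-robust with $q=\mathrm{poly}(M)$. The *deficiency* of a solution of $H$ is $h+M$ minus its value. The number $\ell_j$ of solutions of deficiency $j$ is proportional to $\sum_i n_{h-i}\binom M{j-i}$. Therefore $\ell_j$ is nondecreasing for $j\le2s$, and $n_{h-j}/n_h\le\ell_j/\ell_0$.

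Let $A$ be the set of solutions of deficiency at least $s$, and let $A'$ be the top level. Under $\pi_\alpha$, each switch has value 0 with a fixed positive probability. So $\pi_\alpha(A)\ge1-e^{-\Omega(M)}\ge1-1/q$ when $C$ is large.

Fix $1\le j\le s$. Let $X$ consist of the solutions of deficiency at least $j$ that have a neighbor of deficiency less than $j$. Every path from $A$ to $A'$ meets $X$, so $X$ is not $q$-sparse. Its members have deficiencies in $[j,2s]$, and hence

$$\ell_j/q<|X|\le Ds\,\ell_{j-1}.$$

With $Q=qDs$ we obtain $n_{h-j}\le Q^jn_h$. Consequently

$$\|\pi_b-\pi_\infty\|=\pi_b(f<h)\le\min\Big(1,\sum_{j\ge1}(Qe^{-b})^j\Big)\le2Qe^{-b}. \qquad\square$$

**Proof of Theorem 1:** Suppose that $\Pi$ is robust. Lemma 3 gives mild ends. Run annealing with $t=P(s\Lambda K/\delta)$, and fix a stage $k$ and a set $S\subseteq V$. Define $g_k=\mathbf 1_S$ and $g_{j-1}=P^t_{b_j}g_j$ for $j=k,\dots,1$.

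The particle is in $S$ after stage $k$ with probability $\pi_ag_0$. Stationarity gives $\pi_{b_j}g_j=\pi_{b_j}g_{j-1}$, and so

$$\pi_{b_k}(S)-\pi_ag_0=\sum_{j=1}^k\big(\pi_{b_j}g_{j-1}-\pi_{b_{j-1}}g_{j-1}\big).$$

By (2), $\mathcal E_{b_j}(g_{j-1})\le1/t$. Lemma 1 bounds each term by $\delta/K$ in absolute value. Thus annealing tracks equilibrium. Taking $e^b=\mathrm{poly}(s)/\delta$ gives the last assertion of the theorem.

For the converse, use mild ends to choose reals $a<b$ in $I$, of absolute value $O(\log s)$, with $\|\pi_a-\pi_\alpha\|\le1/10$ and $\|\pi_b-\pi_\beta\|\le1/10$. Run annealing with $\delta=1/(10K)$. Let $X,A,A'$ be as in Definition 1.

A stationary Metropolis process enters $X$ at rate at most $s/q$. It therefore meets $X$ within time $t$ with probability at most $(1+st)/q$. By tracking and (1), the annealing path meets $X$ with probability at most $K\delta+eK(1+st)/q$.

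The path starts outside $A$ or ends outside $A'$ with probability at most $1/5+\delta+2/q$. It makes more than $q$ moves with probability at most $Kst/q$. For a large enough polynomial $q$, these probabilities sum to less than $1/2$. So the required path exists. □

## 5 Hereditary problems

A *packing instance* is a nonempty family of subsets of a ground set $U$ that is closed under taking subsets. The value of a set is its cardinality, and a move adds or removes one element. We discard elements that lie in no feasible set, so $|U|\le s$.

Fixing an element $u$ gives two smaller instances. One consists of the feasible sets that omit $u$. The other consists of those that contain $u$, with $u$ removed. A packing problem is *hereditary* if it is closed under both operations. Examples are independent sets in a graph class closed under induced subgraphs, and matchings in a class closed under subgraphs.

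**Theorem 2** *An additive hereditary packing problem is robust on $I$ if and only if it has mild ends and, for every real $b\in I$, the Metropolis process at $b$ has spectral gap at least $1/\mathrm{poly}(s,e^{|b|})$.*

*In particular, suppose it is robust and $\beta=\infty$. Then Metropolis at one suitable $b=O(\log(s/\delta))$ finds an optimum from every start, with probability $1-\delta$, in time $\mathrm{poly}(s,1/\delta)$.*

Definition 1 concerns only typical solutions, yet the conclusion excludes even exponentially small traps. The reason is that fixing elements turns a small trap into a large trap of a smaller instance. Decomposing variance by fixing coordinates is a standard method [ALO20, CE22, HMRW24]. Here robustness takes the place of the usual assumptions on correlations.

### 5.1 Analysis

Assume that $\Pi$ is robust, and fix a real $b\in I$. All probabilities refer to $\pi=\pi_b$, and $\mathcal E=\mathcal E_b$. Functions $g$ take values in $[0,1]$, and $\gamma\in(0,1)$.

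**Lemma 4** *There is a polynomial $P_1$ such that $\mathcal E(g)\le1/P_1(s\Lambda/\gamma)$ implies $|\mathrm{Cov}(g,f)|\le\gamma$.*

**Proof:** The function $\mu(c)=\pi_cg$ has derivative $\mathrm{Cov}(g,f)$ at $b$. Its second derivative is $\pi_c[(g-\pi_cg)(f-\pi_cf)^2]$, which is at most $s^2$ in absolute value.

Let $\eta=\min(\gamma/s^2,(\beta-\alpha)/2)$. One of the points $b\pm\eta$, say $b'$, lies in $I$. For a suitable $P_1$, Lemma 1 gives $|\mu(b')-\mu(b)|\le\gamma\eta/2$. Taylor's formula then gives $|\mu'(b)|\le\gamma/2+\eta s^2/2\le\gamma$. □

Let $x_u$ indicate that $u$ belongs to the solution. Put

$$\Delta_ug=\pi(g\mid x_u=1)-\pi(g\mid x_u=0),\qquad \kappa=\frac1{6s^4\Lambda}.$$

**Lemma 5** *If $U\neq\emptyset$, then some $u\in U$ has the following two properties.*

1. *Each value of $x_u$ has probability at least $\kappa$.*
2. *For all $\gamma$ and $g$, if $\mathcal E(g)\le\theta(\gamma):=\kappa/P_1(s\Lambda/(\kappa\gamma))$, then $|\Delta_ug|\le\gamma$.*

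**Proof:** The most likely level $k$ has probability at least $1/(s+1)$. If $k\ge1$, then $n_{k-1}\ge n_k/s$. If $k=0$, then $n_1\ge n_0$. So two consecutive values of $f$ both have probability at least $1/(s(s+1)\Lambda)$. One of them is at distance at least $1/2$ from the mean. Therefore

$$\sum_{u\in U}\mathrm{Cov}(x_u,f)=\mathrm{Var}(f)\ge\frac1{6s^2\Lambda}.$$

Choose $u$ with $\mathrm{Cov}(x_u,f)\ge s\kappa$, and let $\rho=\pi(x_u=1)$. We have $\mathrm{Cov}(x_u,f)=\rho(1-\rho)\Delta_uf$ and $|\Delta_uf|\le s$. This gives the first property.

Let the superscripts 0 and 1 denote conditioning on $x_u$. The conditional laws are the Gibbs distributions of two instances of $\Pi$, and

$$\rho\,\mathcal E^1(g)+(1-\rho)\,\mathcal E^0(g)\le\mathcal E(g).$$

The law of total covariance says that

$$\mathrm{Cov}(g,f)=\rho\,\mathrm{Cov}^1(g,f)+(1-\rho)\,\mathrm{Cov}^0(g,f)+\Delta_ug\cdot\mathrm{Cov}(x_u,f).$$

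If $\mathcal E(g)\le\theta(\gamma)$, then Lemma 4 bounds all three covariances of $g$ with $f$ by $\kappa\gamma$ in absolute value. Hence $|\Delta_ug|\le2\kappa\gamma/(s\kappa)\le\gamma$. □

**Proof of Theorem 2:** Build a decision tree by fixing the element given by Lemma 5 and recursing on the two smaller instances. Its depth is at most $s$, and its leaves are single solutions. We identify a node $C$ with the set of solutions below it.

For $S\subseteq V$, let $w(S)=\mathcal E(\mathbf 1_S)$. Let $w_C(S)$ be the same quantity for $S\cap C$ in the instance at $C$. For any collection of disjoint nodes,

$$\sum_C\pi(C)\,w_C(S)\le w(S). \tag{3}$$

Set $\gamma^2=\kappa/(8s)$, $\theta=\theta(\gamma)$ and $\Phi=\theta\kappa/(8s)$. We claim that $w(S)\ge\Phi\,\pi(S)$ whenever $\pi(S)\le1/2$.

First suppose that $\kappa/2\le\pi(S)\le1/2$. At an internal node $C$, let $\Delta_C$ be the difference between the conditional probabilities of $S$ at its two children. Lemma 5 and the bound $|\Delta_C|\le1$ give $\Delta_C^2\le\gamma^2+w_C(S)/\theta$. The conditional probabilities of $S$ form a martingale down the tree. Applying (3) at each depth, we get

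$$\frac\kappa4\le\mathrm{Var}(\mathbf 1_S)\le\sum_{C\text{ internal}}\pi(C)\Delta_C^2\le s\gamma^2+\frac{s\,w(S)}\theta .$$

So $w(S)\ge\Phi$. This argument applies to every instance of $\Pi$ of size at most $s$.

Now suppose that $\pi(S)<\kappa/2$. Go down the tree, stopping at the first nodes $C$ with $\pi(S\mid C)\ge\kappa/2$. These nodes are disjoint and cover $S$. A child has at least a fraction $\kappa$ of its parent's weight, so $\pi(S\mid C)<1/2$ at each of them. The first case gives $w_C(S)\ge\Phi$, and (3) gives $w(S)\ge\Phi\,\pi(S)$. This proves the claim.

A reversible chain of conductance $\varphi$ has spectral gap at least $\varphi^2/2$ [SJ89]. Dividing our rates by $s$ gives a chain of conductance at least $\Phi/s$. So the Metropolis process has gap at least $\Phi^2/(2s)=1/\mathrm{poly}(s,\Lambda)$. Mild ends follow from Lemma 3.

Since $\min_x\pi(x)\ge2^{-s}e^{-|b|s}$, a gap of $1/\mathrm{poly}(s,\Lambda)$ gives mixing from every start in time $\mathrm{poly}(s,\Lambda)\log(2/\delta)$. Together with mild ends, this proves the last assertion. It also shows that such a gap makes annealing track equilibrium, so the converse follows from Theorem 1. □

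For example, consider independent sets in bipartite graphs of maximum degree $d\ge3$, and let $\lambda_c=(d-1)^{d-1}/(d-2)^d$. Single-site dynamics mixes in polynomial time when $e^b$ is bounded away from $\lambda_c$ from below [ALO20]. On some such graphs it takes exponential time just above $\lambda_c$ [MWW09]. The end $-\infty$ is mild because $n_j\le s^j$. So the problem is robust on $[-\infty,\ln\lambda]$ for $\lambda<\lambda_c$, and for no $\lambda>\lambda_c$.

## 6 "Go with the winners" and other local algorithms

At each step, a *local algorithm* either visits a fresh sample from $\pi_\alpha$ or visits a neighbor of a solution it has already visited. Its output is a visited solution. We place no limit on its memory, its computation or its knowledge of $G$.

Call the algorithm *$p$-balanced* on $G$ if there is an event $\Omega$ of probability at least $1/p$ on which it makes at most $p$ visits, and for all $x$,

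$$\mathbb E[\text{visits to }x;\ \Omega]\le p/n_{f(x)},\qquad \Pr[\text{output}=x,\ \Omega]\le p\,\pi_\beta(x).$$

For $\beta=\infty$, the second inequality follows from the first if the output is optimal on $\Omega$.

**Lemma 6** *$G$ is $q$-robust on $I$ for $q=(s+4)p^2$ in each of the following cases.*

1. *Some local algorithm is $p$-balanced on $G$.*
2. *We have $\beta=\infty$, and for every $p$-sparse $X$, some local algorithm reaches an optimum along a path avoiding $X$, within $p$ visits and with probability at least $1/p$.*

**Proof:** Let $X,A,A'$ be as in Definition 1. The probability that one of the first $p$ samples lies outside $A$ is at most $p/q$.

In the first case, the probability that $\Omega$ occurs and $X$ is visited is at most $(s+1)p/q$. The probability that $\Omega$ occurs with an output outside $A'$ is at most $p/q$. The three bounds sum to less than $1/p$. So in some run, tracing the output back to its sample gives the required path.

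In the second case, add to $X$ the optima outside $A'$. The result is $p$-sparse. Since $p/q<1/p$, some successful run draws all its samples from $A$. □

**The expansion conditions.** Consider the algorithm of [DI96, Section 5] under the hypotheses of their Theorem 2, which asserts that it reaches the optimum. It uses $B$ particles, and every layer holds at least a fraction $1/p$ of its level. We check that it is balanced for $I=[0,\infty]$.

The initial samples are uniform. Each randomization phase leaves a particle within a factor 2 of uniform on a union of layers. So at the start of stage $i$, a particle occupies a given solution with probability at most $2p/n_i$. After redistribution, the expected number of particles there is at most $2pB^2/n_i$.

The walk between levels $i$ and $i+1$ preserves any bound that is proportional to the degree. Also $n_{i+1}\le n_i$ by their Condition 3. Hence at every step the expected number of particles at $x$ is at most $2pB^2s/n_{f(x)}$, as required.

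**Accurate population estimates.** Expansion is not needed for balance. Consider the following version for general search graphs.

- Stage 0: Draw $B$ uniform solutions.
- Stage $i$: Let $\theta_i$ be the fraction of particles of value at least $i$. Draw $B$ new particles uniformly from these. Move each for $t$ steps, proposing each neighbor with probability $1/s$ and accepting it if its value is at least $i$.

The product $Z_i=\theta_1\cdots\theta_i$ estimates $z_i=|\{f\ge i\}|/|V|$. We set it to 0 after extinction. The walk preserves the uniform measure on $\{f\ge i\}$, so induction gives the usual unbiasedness identity [DelMoral04]. At every step of stage $i$,

$$\mathbb E[Z_i\cdot\#\{\text{particles at }x\}]=B\,\mathbf 1[f(x)\ge i]/|V|.$$

Let $\Omega$ be the event that $Z_i\ge z_i/p$ for all $i\le\max f$. On $\Omega$ an optimum is found, and the identity gives $\mathbb E[\#\{\text{particles at }x\};\Omega]\le pB/n_{f(x)}$ at each step. So the algorithm is $\mathrm{poly}(s,p,B,t)$-balanced whenever $\Pr[\Omega]\ge1/p$.

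**Tempering.** For finite $I$, take a ladder $\alpha=b_0<\dots<b_K=\beta$. *Simulated tempering* moves one particle by Metropolis steps and also changes its rung. *Parallel tempering* keeps one particle on each rung and also swaps them. For any $I$, the *flat histogram* process is Metropolis for the distribution proportional to $1/n_{f(x)}$.

**Lemma 7** *Suppose that $G$ is not $q$-robust on $I$, where $q\ge6$. Then the spectral gap is*

1. *$O(s^2/q)$ for the flat histogram process;*
2. *$O(sp/q)$ for simulated tempering, if both end rungs have stationary weight at least $1/p$;*
3. *$O(sK^2/q)$ for parallel tempering, if consecutive rungs differ by at most $1/s$.*

**Proof:** Take sets $X,A,A'$ that violate Definition 1. Let $d(x)$ be the distance from $A\setminus X$ to $x$ in $G-X$. Put $g=\min(1,d/q)$ outside $X$, and $g=1$ on $X$. Then $\pi_\beta g-\pi_\alpha g\ge1-3/q\ge1/2$.

Along an edge that avoids $X$, the function $g$ changes by at most $1/q$. So for any distribution that is uniform on each level, the Metropolis Dirichlet form of $g$ is at most $s/q^2+s/q\le2s/q$.

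If a distribution dominates both $\pi_\alpha/p$ and $\pi_\beta/p$, then $g$ has variance at least $1/(16p)$ under it. Changing the rung does not change $g$. This proves the second bound, and taking $p=s+1$ proves the first.

For parallel tempering use the function $\sum_kg(x_k)$, which is unchanged by swaps. Its Dirichlet form is at most $2s(K+1)/q$. By (1),

$$(\pi_{b_k}g-\pi_{b_{k-1}}g)^2\le e\,\mathrm{Var}_{b_k}(g).$$

The differences on the left sum to at least $1/2$. By Cauchy–Schwarz, the variance of $\sum_kg(x_k)$ is at least $1/(4eK)$. □

**Corollary 1** *Let $\Pi$ be additive. Suppose that all its instances satisfy one of the following, with polynomial parameters:*

- *the conditions of [DI96, Theorem 2], with $I=[0,\infty]$;*
- *either hypothesis of Lemma 6;*
- *an inverse polynomial spectral gap for one of the chains in Lemma 7.*

*Then $\Pi$ has mild ends and annealing tracks equilibrium on $I$. If $\Pi$ is also a hereditary packing problem, then Metropolis mixes in time $\mathrm{poly}(s,e^{|b|})$ at every real $b\in I$.*

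Section 6 of [DI96] announces, with proofs deferred, a matching instance that has polynomial ratios between consecutive levels and defeats every cooling schedule. These two properties are incompatible if constant schedules are allowed. The chain of [JS89] on matchings mixes in time polynomial in $s$ and $e^{|b|}$. Replacing its exchange moves by a deletion and an addition costs a polynomial factor. With polynomial level ratios, some $b=O(\log s)$ puts half of the Gibbs weight on the optimum.

## 7 Populations out of equilibrium

We now drop robustness. Aldous and Vazirani proposed adding reproduction to annealing. The usual form of this combination is population annealing [HI03].

**Population annealing**

Fix $b_0\le\dots\le b_K$ and $t_1,\dots,t_K$ in advance. They may depend on the instance. Let $\sigma_k=b_k-b_{k-1}$.

- Stage 0: Draw $B$ independent particles from an initial distribution.
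- Stage $k$: Choose $B$ parents independently from the current particles, with probabilities proportional to $\exp(\sigma_k\cdot\text{value})$. From each parent, independently run Metropolis at $b_k$ for time $t_k$ to obtain a new particle.

Let $\nu_0$ be an initial distribution on $G$. Let $\nu$ be the final law of a *single* particle on $G$ under this schedule.

**Theorem 3** *Let $G$ be any search graph, let $W\ge\max(1,s(b_K-b_0))$ and let $0<\delta\le1$. Suppose that*

$$N\ge72(W/\delta)^3\ln(2BK).$$

*Run population annealing on $G^N$, starting from $\nu_0^{\otimes N}$. Then for every $S\subseteq V^N$,*

$$\Pr[\text{some final particle lies in }S]\le e^{\delta N}\nu^{\otimes N}(S)+e^{-\delta^2N/(32W^2)}.$$

A single round of importance weighting is known to degenerate in high dimension [BBL08]. Here there may be far more than $N$ rounds, so we cannot afford to lose a factor $B$ in each. Instead we show that close relatives have nearly equal values. Selection within a family is then weak, and we pay for selection between families only occasionally.

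**Proof:** Write $F$ for the value on $G^N$. Put $\eta=(\delta/(4W))^2$, $r=sN\sqrt\eta$ and $\tau_k=s(b_k-b_0)$.

*Mark* stage $k$ if $k=1$ or $\lfloor\tau_k/\eta\rfloor>\lfloor\tau_{k-1}/\eta\rfloor$. There are $m\le1+W/\eta$ marked stages. A *block* is a marked stage together with the unmarked stages that directly follow it. The $B$ parents chosen in the marked stage, counted with multiplicity, are the *founders* of the block. The descendants of one founder within the block form a *family*.

Consider a particle at the end of stage $k$. Compare its value with the expected value its founder would have at that time if it moved alone, without selection. Call the particle *stray* if the two differ by more than $r$. Without selection, the $N$ coordinates move independently. By Hoeffding's inequality, such a deviation then has probability at most $2e^{-2\eta N}$.

In an unmarked stage $k$, a particle has at most $e^{\sigma_ksN}$ children in expectation. The product of these factors within a block is at most $e^{\eta N}$. So the expected number of strays in any one stage is at most $2Be^{-\eta N}$. The probability that a stray ever appears is at most

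$$2BKe^{-\eta N}\le e^{-\eta N/2}=e^{-\delta^2N/(32W^2)}. \tag{4}$$

Let $\psi_k(x)$ be the probability that a lone particle, placed at $x$ after stage $k$, ends in $S$. For $k\ge1$, average $\psi_k$ over each nonempty family at the end of stage $k$, and let $Y_k$ be the sum of these averages. Let $Y_0$ be the sum of $\psi_0$ over the initial particles. Then $\mathbb EY_0=B\,\nu^{\otimes N}(S)$, and every particle $x$ of stage $k$ satisfies $\psi_k(x)\le BY_k$.

If $k$ is marked, the stage creates $B$ families with one member each. Hence

$$\mathbb E[Y_k\mid\text{past}]\le B^2\,Y_{k-1}.$$

Suppose that $k$ is unmarked and that no stray has yet appeared. Condition also on the family to which each chosen parent belongs. Values within a family differ by at most $2r$. So the law of a parent within its family is at most $e^{2\sigma_kr}$ times the uniform law. The expected new average of a surviving family is therefore at most $e^{2\sigma_kr}$ times its old average, whatever its new size. Hence

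$$\mathbb E[Y_k\mid\text{past}]\le e^{2\sigma_kr}\,Y_{k-1}.$$

A final particle in $S$ forces $Y_K\ge1/B$. By Markov's inequality, the probability that this happens with no strays is at most

$$B^{2m+2}\,e^{2r(b_K-b_0)}\,\nu^{\otimes N}(S).$$

Here $2r(b_K-b_0)\le2WN\sqrt\eta=\delta N/2$. Also $(2m+2)\ln B\le36W^3\delta^{-2}\ln B\le\delta N/2$. Adding (4) completes the proof. □

**Corollary 2** *Let $\Pi$ be closed under products, let $\rho\in(0,1]$ be a constant, and let $T$ be nondecreasing. Start population annealing from $\pi_{b_0}$ or, for a packing problem, from the empty set. Suppose that every instance of size $s$ has parameters with*

$$B,K\le\exp(s^{1/5}),\qquad b_K-b_0\le s^{1/5},\qquad \sum_kt_k\le T(s)$$

*for which some final particle has value at least $\rho\max f$ with probability at least $1/2$.*

*Then for every $G\in\Pi$ and $\varepsilon\in(0,1)$, a single annealing run with the same kind of start, under some schedule of length $T(\mathrm{poly}(s/\varepsilon))$, has expected final value at least $\rho\max f-\varepsilon$. For $\rho=1$, it finds an optimum with probability at least $1-\varepsilon$.*

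**Proof:** Use on $G$ the schedule given for $G^N$. Take $\delta=\varepsilon^2/s^2$ and $W=s(Ns)^{1/5}$. The hypothesis of Theorem 3 holds once $N\ge216s^9\varepsilon^{-6}(Ns)^{4/5}$, so $N=\mathrm{poly}(s/\varepsilon)$ suffices.

Suppose that $\nu f<\rho\max f-\varepsilon$. By Hoeffding's inequality, the set $S=\{F\ge N\rho\max f\}$ has $\nu^{\otimes N}(S)\le e^{-2\delta N}$. Theorem 3 then bounds the success probability on $G^N$ by $e^{-\delta N}+e^{-\delta^2N/(32W^2)}<1/2$, a contradiction. The last assertion holds because values are integers. □

The running time in the conclusion does not involve $B$. Lower bounds for annealing therefore carry over to very large populations.

For example, [CMRW23, Theorem 1.3] gives bipartite graphs on which polynomial time annealing from the empty set reaches only an $o(1)$ fraction of the largest independent set. This holds with high probability under every schedule of positive temperatures. So, from the same start and at positive temperatures, population annealing within the bounds of Corollary 2 and with polynomial $T$ attains no constant ratio on bipartite graphs.

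## 8 Conclusions and Future Research

For additive problems, robustness is necessary for the success of any balanced local algorithm, and it is sufficient for the success of annealing. This gives a minimal condition of the kind sought in [DI96]. It also limits what an equilibrium analysis can show. A proof that a population stays well spread on every instance of such a problem is also a proof that one particle suffices.

Three questions remain.

First, Theorem 3 covers Gibbs resampling with a schedule fixed in advance. It does not cover the threshold algorithm of Section 6 when its population estimates are badly wrong. Can that algorithm solve a natural additive problem that annealing cannot?

Second, can robustness be removed from the last assertion of Theorem 2? That is, suppose annealing solves an additive hereditary packing problem exactly, perhaps far from equilibrium. Must Metropolis solve it too?

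Third, our reductions lose large polynomial factors. It would be useful to know how large the polynomial advantage of a population can really be.
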